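# Sharp Sampling Bounds for Truncated Hitting Times in Motif Finding

Claude

*Autonomous unpublished manuscript*

## Abstract

*Motif finding* for lifted graphical models groups the entities of a database by their *truncated hitting times*, which are estimated by averaging over random walks of length $L$. Feldstein, Phillips and Tsamoura (2023) showed that $(L-1)^2/(4\varepsilon^2)$ walks give expected relative error $\varepsilon$. A textbook variance inequality reduces this to $L/(4\varepsilon^2)$. We determine the worst case up to constant factors, for large $L$ and small $\varepsilon$, in terms of the number $d$ of facts that mention the target entity.

Our first result is that the required number of walks is $\Theta(L^{1-2^{-d}}/\varepsilon^2)$, with absolute constants. Our second result measures the benefit of spectral preprocessing. For fixed $d$ and a small lower bound $\lambda$ on the spectral gap, the factor $L^{1-2^{-d}}$ becomes $\min_{0\le j\le d}L^{1-2^{-j}}\lambda^{-(d-j)/2^{j+1}}$. Our third result is that comparing two hitting times is polynomially cheaper than estimating one. For fixed $d\ge3$, and two targets neither of which separates the other from the source, the factor is $L^{1-1/(2d)}$. The upper bounds hold for hypergraphs of any arity, and the lower bounds hold on simple graphs. At constant accuracy, the lower bounds apply to every estimator that observes each walk until it has reached its targets.

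## 1 Introduction

**Motivation** Structure learners for Markov logic networks restrict their search for formulae to recurring patterns called *structural motifs* (Kok and Domingos 2010). To find them, one views the database as a hypergraph, runs random walks from a source node, and merges nodes that look alike from that source. The first criterion for merging is *distance symmetry*, meaning equal truncated hitting times.

The PRISM algorithm (Feldstein, Phillips and Tsamoura 2023) derives the number of walks from a prescribed relative error $\varepsilon$. Its authors call the least sufficient number *$\varepsilon$-optimal*. For hitting times they bound it by $(L-1)^2/(4\varepsilon^2)$, and they give no lower bound.

**Problem** We ask how far this bound can be improved. One factor of $L$ is easy to remove (Remark 1), and nothing more can be gained for an arbitrary random variable with values in $[1,L]$. Walks on a database have more structure, however: facts are undirected and unweighted, and an entity may occur in few of them.

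PRISM has two further features that might help. It cuts the database into pieces with a large spectral gap, and it uses hitting times only to compare them with each other. We determine what each of these properties is worth.

**Contributions** Let $d$ bound the degree of the targets. In Section 3.1, we show that the sharp exponent of $L$ is $1-2^{-d}$. The extremal example is a path joined to the target at $d$ points, with gaps of doubly exponentially increasing length. In Section 3.2, we give the sharp trade-off with the spectral gap for every fixed $d$. In Section 4, we show that for fixed $d\ge3$ the sharp exponent for comparing a non-separating pair of targets is $1-1/(2d)$. Section 5 works through an example. All proofs are in the Appendix.

## 2 Preliminaries

A ***hypergraph*** $\mathcal H=(V,E)$ has a node for each constant of the database and a hyperedge for each fact. It is finite and connected, and hyperedges may repeat. The ***degree*** $\deg(v)$ is the number of hyperedges containing $v$. The ***volume*** of a set of nodes is the sum of their degrees.

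A ***random walk*** $(W_t)$ picks a uniformly random hyperedge containing its current node and moves to a uniformly random other node of that hyperedge. It stays in place if the hyperedge is unary. If $P$ is its transition matrix, the ***spectral gap*** $\lambda(\mathcal H)$ is the second-smallest eigenvalue of $I-P$.

Walks start at a ***source*** $s$, unless a subscript indicates otherwise. For a ***target*** $z\ne s$, let $T_z$ be the time of the first visit to $z$, and let $X_z=\min(T_z,L)$. The ***truncated hitting time*** is $h_z=\mathbb E X_z$. Its estimate $\hat h_z$ is the average of $X_z$ over $N$ independent walks.

**Definition 1 ($\varepsilon$-sufficiency).** $N$ is $\varepsilon$-sufficient for $(s,z)$ if $\mathbb E|\hat h_z-h_z|\le\varepsilon h_z$.

Every $N\ge \operatorname{Var}(X_z)/(\varepsilon h_z)^2$ is $\varepsilon$-sufficient.

**Remark 1.** The inequality of Bhatia and Davis (2000) gives
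$$\operatorname{Var}(X_z)\le(L-h_z)(h_z-1)\le \frac{(L-1)^2}{4L}\,h_z^2 .$$
Hence $L/(4\varepsilon^2)$ walks always suffice. This is the baseline that our upper bounds improve asymptotically.

Some of our lower bounds apply beyond averaging. A ***stopped walk*** is the record of all nodes and hyperedges traversed until every target has been visited or $L$ steps have been made. An ***estimator*** is any randomised function of $L$ and of $N$ independent stopped walks.

### 2.1 Example of a Motif Finder: PRISM

PRISM first splits the hypergraph along sparse cuts, leaving a piece intact once its spectral gap exceeds a threshold. In each piece it sets $L$ to the diameter and runs $N$ walks from each source. It then groups nodes with similar $\hat h_z$, and refines the groups using the label sequences of the walks.

Its formula for $N$ is the maximum of a hitting-time term and a label-sequence term. The latter is derived under a Zipf assumption, and is $O(L/\varepsilon^2)$ in the implemented version when the number of labels is fixed. This paper concerns the hitting-time term only.

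## 3 Estimating One Hitting Time

### 3.1 The Degree of the Target

**Motivation** Averaging performs badly when almost all walks find the target quickly and a few get lost for $L$ steps. If few hyperedges lead into the target, getting lost cannot be made arbitrarily rare without also slowing down the other walks.

**Theorem 1 (Optimal Number of Walks).** *There are absolute constants $c,\varepsilon_0,L_0>0$ such that the following hold for every $d\ge1$.*

1. *In every hypergraph and for every $L$, a target of degree at most $d$ satisfies*
$$\mathbb E X_z^2\le 64\,L^{1-2^{-d}}h_z^2 .$$
*Thus every $N\ge64L^{1-2^{-d}}/\varepsilon^2$ is $\varepsilon$-sufficient.*
2. *For every $L\ge L_0$, there is a simple graph of diameter exactly $L$, with $\deg(z)\le d$ and all other degrees at most 3, on which $\varepsilon$-sufficiency requires $N\ge cL^{1-2^{-d}}/\varepsilon^2$ for all $\varepsilon\le\varepsilon_0$.*
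3. *For $L\ge L_0$, an estimator that has relative error at most $1/2$ with probability at least $2/3$, on all simple graphs with these degree bounds, needs $N\ge cL^{1-2^{-d}}$.*

**Usage** For databases of maximum degree at most $d$, where $d\ge3$, Theorem 1 determines the worst-case $\varepsilon$-optimal number of walks for hitting times. It does so under PRISM's own choice of $L$. Since the constants do not depend on $d$, it also shows that Remark 1 is optimal up to a constant factor precisely when $d\ge\log_2\log_2L-O(1)$.

### 3.2 The Effect of Hierarchical Clustering

**Motivation** The hard instances for Theorem 1 contain long thin paths, which PRISM's preprocessing would cut. To measure what this gains, define
$$\Phi(L,d,\lambda)=\min_{j\in\{0,\dots,d\}}L^{1-2^{-j}}\,\lambda^{-(d-j)/2^{j+1}} .$$

**Theorem 2 (Optimal Number of Walks After Clustering).** *For every $d\ge1$ there are $c_d,\lambda_d>0$ such that the following hold.*

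1. *If $0<\lambda\le\min(1,\lambda(\mathcal H))$ and $\deg(z)\le d$, then $\mathbb E X_z^2\le64\cdot160^d\,\Phi(L,d,\lambda)\,h_z^2$.*
2. *If $0<\lambda\le\lambda_d$, then parts 2 and 3 of Theorem 1 hold within the class of graphs of spectral gap at least $\lambda$, with $c_d\Phi(L,d,\lambda)$ in place of $cL^{1-2^{-d}}$.*

**Usage** The term $j=0$ shows that $O_d(\lambda^{-d/2}/\varepsilon^2)$ walks suffice, however long they are. The term $j=d$ is Theorem 1. For fixed $d$ and $\lambda$, preprocessing therefore removes the dependence on $L$, and the resulting power of $1/\lambda$ cannot be lowered.

## 4 Comparing Two Hitting Times

**Motivation** To decide whether targets $y$ and $z$ are distance-symmetric, one only needs accuracy relative to $h=\max(h_y,h_z)$. Define their *asymmetry* by $\delta=|h_y-h_z|/h$, and define $\hat\delta$ in the same way from $\hat h_y$ and $\hat h_z$.

**Definition 2 (Non-Separating Pair).** Distinct targets $y,z$ are non-separating if each can be reached from $s$ without visiting the other.

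Every pair is non-separating in a hypergraph without cut nodes. So is every pair with $h_y=h_z<L$: if $y$ separates $z$ from $s$, then $T_z>T_y$ always, so $h_z>h_y$ unless both equal $L$.

**Theorem 3 (Optimal Distance-Symmetry Test).**

1. *Let $y,z$ be a non-separating pair of targets of degree at most $d$ in any hypergraph, and let $\nu=1024\,d\,L^{1-1/(2d)}$. Then $\mathbb EX_y^2$ and $\mathbb EX_z^2$ are at most $\nu h^2$. Consequently, for $0<\varepsilon,\alpha\le1$,*
$$\mathbb E\big|(\hat h_y-\hat h_z)-(h_y-h_z)\big|\le\varepsilon h \tag{$*$}$$
*when $N\ge4\nu/\varepsilon^2$, and $\mathbb P(|\hat\delta-\delta|>\varepsilon)\le\alpha$ when $N\ge18\nu/(\alpha\varepsilon^2)$.*
2. *For every $d\ge3$ there are $c_d,\varepsilon_d,L_d>0$ with the following property. For $L\ge L_d$, there are two simple graphs of maximum degree $d$, each with a non-separating pair, such that $\delta\ge1/2$ in the first and $\delta\le4L^{-1/(2d)}$ in the second. An estimator that identifies each graph with probability at least $2/3$ needs $N\ge c_dL^{1-1/(2d)}$. On one of the two graphs, $(*)$ requires $N\ge c_dL^{1-1/(2d)}/\varepsilon^2$ for all $\varepsilon\le\varepsilon_d$.*

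**Usage** Merging $y$ and $z$ when $\hat\delta\le\varepsilon$ is a test of distance symmetry at level $\alpha$. It rejects non-separating pairs with $\delta>2\varepsilon$ with probability at least $1-\alpha$. Both estimates may be computed from the same walks.

Part 1 also limits how many targets can be hard. In a hypergraph of maximum degree $d$ without cut nodes, pair each target with one that minimises $h_y$. It follows that, for each source, $O(dL^{1-1/(2d)}/\varepsilon^2)$ walks are $\varepsilon$-sufficient for all targets but at most one.

## 5 Extended Example

The graph below is a *fan*. Its three path segments have 9, 99 and 999 edges.

```
      +----------z------------+
      |          |            |
  s = u1 --9--- u2 ----99---- u3 -------999------- b
```

Consider the harmonic function with value 0 at $z$ and 1 at $s$. Its values at $u_2,u_3,b$ are $10$, $1099$ and $1{,}109{,}989$. A walk therefore reaches $b$ before $z$ with probability $1/1{,}109{,}989$. The long segments are entered so rarely that they cost little time: Lemma 3 gives $\mathbb ET_z\le42$.

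Now let $L=10^8$ and attach sufficiently many leaves to $b$. A walk that reaches $b$ almost certainly stays there or among the leaves until time $L$, so $h_z$ rises above 90. Yet $10^5$ stopped walks all miss $b$ with probability above $0.9$.

In general, segments of lengths about $m,m^2,m^4,\dots,m^{2^{d-1}}$ each cost $O(m)$ expected time. Together they let through a fraction of about $m^{-(2^d-1)}$ of the walks. This fraction matters when $L\approx m^{2^d}$, which explains the exponent in Theorem 1.

With two targets, a walk typically passes through one of them on its way to the other. It can then enter every segment of the first target's fan, so these segments must all have length $O(m)$. Only one later segment can usefully be longer, of length about $m^d$. This leads to $L\approx m^{2d}$ and the exponent in Theorem 3.

| Setting ($d=3$) | Exponent of $L$ |
|---|---|
| PRISM's upper bound | $2$ |
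| Upper bound of Remark 1 | $1$ |
| One target | $\mathbf{7/8}$ |
| One target, gap at least $L^{-\beta}$, $2/3\le\beta\le1$ | $\mathbf{3/4+\beta/8}$ |
| One target, gap at least $L^{-\beta}$, $1/2\le\beta\le2/3$ | $\mathbf{1/2+\beta/2}$ |
| One target, gap at least $L^{-\beta}$, $0<\beta\le1/2$ | $\mathbf{3\beta/2}$ |
| Comparing a non-separating pair | $\mathbf{5/6}$ |

Table 1: Growth of the number of walks at maximum degree 3. The last five rows are sharp.

## 6 Related Work

**Sampling Hitting Times** Sarkar and Moore (2007) introduced truncated hitting times as a proximity measure. Sarkar, Moore and Prakash (2008) analysed their estimation by sampling, with additive error. The relative-error criterion and the preprocessing studied here come from Feldstein et al. (2023). Haris et al. (2025) give upper and lower bounds for averaging untruncated hitting times, with additive error, in terms of the mixing time and the stationary mass of the target. Our bounds do not depend on the size of the hypergraph.

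**Fluctuations of Hitting Times** The closest mathematical work is that of Gurel-Gurevich and Nachmias (2013). They prove that on an infinite graph the *return* time to a node of degree $d$ is at least $t$ with probability at least $1/(4d\sqrt t)$. This essentially accounts for the case $d=1$ of Theorem 1. For return times the degree affects only the constant, whereas in our setting it changes the exponent. We borrow two ideas from their paper: bounding the slope of a potential by the current across its level sets, and using an expander attached to a path as a trap.

Lemma 1 is a resistance estimate of the kind behind the hitting-time bound of Oliveira and Peres (2019), and we claim no novelty for it. Chiclana (2026) studies the opposite question of how small the variance of a hitting time can be.

## 7 Conclusion

We determined the worst-case number of walks for the hitting-time stage of motif finding in three settings: one target, one target after spectral preprocessing, and a non-separating pair of targets. We did not optimise the constants, and for short walks Remark 1 is numerically better than Theorem 1. Our lower bounds do not cover algorithms that inspect the database directly or that reuse a walk after it has reached its targets. How much such reuse can save is a natural next question.

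## Appendix A: Proofs

We first turn the hypergraph into an electrical network $\Gamma$ with vertex set $V\cup E$. For each $v\in e$, join $v$ to $e$ by a *link* of unit length and conductance $\kappa_e=|e|/(|e|-1)$, taking $\kappa_e=1$ if $e$ is unary. Thus $1\le\kappa_e\le2$.

Extend a function $f$ on $V$ by letting $f(e)$ be its mean over $e$ and interpolating linearly along links. The current on a link is $\kappa_e|f'|$, so **the slope is at most the current**. The net current out of a hyperedge is zero, and the net current out of a node $v$ is
$$\Delta f(v)=\deg(v)\big(f(v)-Pf(v)\big).$$
The energy $\mathcal E(f)=\int_\Gamma\kappa (f')^2$ is therefore the Dirichlet form of the walk. In particular, $\lambda(\mathcal H)$ is the minimum of $\mathcal E(f)/\min_a\sum_v\deg(v)(f(v)-a)^2$ over nonconstant $f$.

We use the following standard facts (Lyons and Peres 2016, Chapter 2), along with the maximum principle.

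- The effective conductance between two sets is the least energy of a function equal to 1 on one and 0 on the other (the Dirichlet principle).
- A current driven by a potential has no cycles, so no link carries more than the total current injected.
- Let $f$ be the potential of the unit current from $u$ to $z$, with $f(z)=0$, and let $R$ denote effective resistance. Then
$$0\le f\le R(u,z),\qquad \mathbb E_uT_z=\sum_v\deg(v)f(v). \tag{1}$$

Since $X_z^2\le2\sum_{0\le t<X_z}(X_z-t)$, the Markov property gives
$$\mathbb EX_z^2\le2h_z\max_u\mathbb E_uT_z, \tag{2}$$
where $u$ ranges over the nodes that can be visited before $z$. We also always have $\mathbb EX_z^2\le Lh_z$.

For convex $\phi$, Jensen's inequality applied on each link and then on each hyperedge gives
$$\int_\Gamma\phi(f)\le\sum_v\deg(v)\,\phi(f(v)). \tag{3}$$
Finally, suppose a continuous piecewise linear $f$ takes the values $a<b$ on a simple path, and $|f'|\le J$ wherever $a<f<b$ on that path. If $\phi(f)\ge0$, a change of variables gives
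$$\int_a^b\phi(\xi)\,d\xi\le J\int_{\text{path}}\phi(f). \tag{4}$$

### A.1 Proof of Theorems 1 and 2 (Upper Bounds)

Fix $0<\lambda\le\min(1,\lambda(\mathcal H))$ and put $\rho=5/\sqrt\lambda$.

**Lemma 1.** *The effective resistance between a node and any point of $\Gamma$ is at most $\rho$.*

*Proof.* Let $f$ be the unit-current potential between two nodes at resistance $R$. It ranges from 0 to $R$, has slope at most 1, and has energy $R$. By (3) and (4), for every $a$,
$$\sum_v\deg(v)(f(v)-a)^2\ge\int_0^R(\xi-a)^2d\xi\ge R^3/12 .$$
Hence $\lambda\le12/R^2$. Every point is within resistance 1 of a node, and $1+\sqrt{12/\lambda}\le\rho$. ∎

Let $h$ be any number with $h\ge h_z$. Put $q=L/(L+1)$ and define
$$G_z(u,v)=\frac1{\deg(v)}\sum_{t\ge0}q^{t+1}\,\mathbb P_u(W_t=v,\ t<T_z),\qquad g=G_z(s,\cdot).$$
By reversibility, $G_z$ is symmetric. We have $g(z)=0$, and conditioning on the last step gives
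$$\Delta g(v)+\deg(v)g(v)/L=\mathbf 1_{v=s}\qquad(v\ne z).$$
Moreover,
$$\sum_v\deg(v)g(v)=\mathbb E\sum_{t=1}^{T_z}q^t=L\,(1-\mathbb Eq^{T_z})\le h, \tag{5}$$
because the inner sum is at most $\min(T_z,L)$. So $g$ drives a unit current from $s$. Each node $v$ *leaks* $\deg(v)g(v)/L$ of it, the total leak is at most $h/L$, and the remainder enters $z$.

Delete $z$ and its links from $\Gamma$, and let $U$ be the component containing $s$. The hyperedges in $U$ that contain $z$ are the *contacts* $e_1,\dots,e_D$, where $1\le D\le d$. Order them so that $a_i=g(e_i)$ is nonincreasing, and set $a_{D+1}=0$. Define
$$J_i=\frac hL+\sum_{i<j\le D}\kappa_{e_j}a_j\qquad(0\le i\le D).$$
Then $J_0\ge1$, $J_D=h/L$ and $J_{i-1}-J_i\le2a_i$.

Let $a_{i+1}<\xi<a_i$. Current that flows within $U$ from $\{g>\xi\}$ to $\{g\le\xi\}$ must either leak or leave through a contact $e_j$ with $j>i$. Its total is therefore at most $J_i$. Every link crossing the level carries current downwards, so each carries at most $J_i$. Integrating over levels, for $a_{i+1}\le\xi_1<\xi_2\le a_i$ we obtain
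$$|g'|\le J_i\ \text{ on }\ B=U\cap\{\xi_1<g<\xi_2\},\qquad\int_B\kappa(g')^2\le J_i(\xi_2-\xi_1). \tag{6}$$

The next lemma limits how much a single contact can reduce the current.

**Lemma 2.** *For each $1\le i\le D$, one of the following holds:*

- *(a) $J_i\ge J_{i-1}/8$.*
- *(b) $a_i\ge J_{i-1}/4$, $\ a_{i+1}<a_i/2$, and $J_i\ge\max\{J_{i-1}^2/(64h),\ J_{i-1}/(32\rho)\}$.*
- *(c) $i=D$ and $\operatorname{vol}(U)\le8h/J_{D-1}$.*

*Proof.* Write $a=a_i$. If $a<J_{i-1}/4$, then $J_i\ge J_{i-1}/2$. If $a\ge J_{i-1}/4$ and $a_{i+1}\ge a/2$, then $J_i\ge a_{i+1}\ge J_{i-1}/8$. Both cases give (a), so assume $a\ge J_{i-1}/4$ and $a_{i+1}<a/2$.

If $g\ge a/2$ throughout $U$, then $i=D$. In this case (5) gives $\operatorname{vol}(U)\le2h/a$, which implies (c).

Otherwise $g$ falls from $a$ to $a/2$ along a path in $U$. By (3)–(6),
$$\tfrac38a^2=\int_{a/2}^a\xi\,d\xi\le J_ih,$$
so $J_i\ge J_{i-1}^2/(64h)$.

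For the other bound, let $F=\max\{0,\min(g-a/2,\ a-g)\}$ on $U$, and let $F=0$ elsewhere. This function vanishes at every contact, so it is continuous on $\Gamma$. It is 0 at $z$, attains the value $a/4$, and has energy at most $J_ia/2$ by (6). Lemma 1 and the Dirichlet principle give $(a/4)^2\le\rho J_ia/2$. Hence $J_i\ge J_{i-1}/(32\rho)$, and (b) holds. ∎

Now take $h=h_z$, and define
$$w_0=1,\qquad w_i=w_{i-1}\min(64h\,w_{i-1},\ 32\rho).$$
Both entries of the minimum are at least 8. By induction, Lemma 2 gives $J_i\ge1/w_i$ for $i<D$, and also for $i=D$ unless (c) holds.

If $J_D\ge1/w_D$, then $L\le hw_D$, and so $\mathbb EX_z^2\le w_Dh^2$.

If (c) holds, then $\operatorname{vol}(U)\le8hw_{D-1}$. A simple path from a node $u\in U$ to $z$ uses at most $\operatorname{vol}(U)+1$ links, so $R(u,z)\le\min(2\operatorname{vol}(U),\rho)$. The potential in (1) vanishes at nodes outside $U$. Hence
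$$\mathbb E_uT_z\le8hw_{D-1}\min(16hw_{D-1},\rho)\le2hw_D,$$
and (2) gives $\mathbb EX_z^2\le4w_Dh^2$.

For every $0\le j\le d$, the recursion gives $w_D\le w_d\le(64h)^{2^j-1}(32\rho)^{d-j}$. Therefore
$$\frac{\mathbb EX_z^2}{h^2}\le\min\Big\{\frac Lh,\ 4(64h)^{2^j-1}(32\rho)^{d-j}\Big\}\le64\,L^{1-2^{-j}}(32\rho)^{(d-j)/2^j}.$$
The last step takes the geometric mean with weights $1-2^{-j}$ and $2^{-j}$, which cancels $h$. Setting $j=d$ proves part 1 of Theorem 1. Substituting $32\rho=160/\sqrt\lambda$ and minimising over $j$ proves part 1 of Theorem 2. ∎

### A.2 Proof of Theorems 1 and 2 (Lower Bounds)

We now work with simple graphs, whose edges are unit resistors. A *fan* with lengths $\ell_1,\dots,\ell_D\ge1$ consists of a path and an apex $z$. The path runs through $u_1,\dots,u_{D+1}$ in order, with $\ell_i$ edges between $u_i$ and $u_{i+1}$, and the apex is joined to $u_1,\dots,u_D$. The endpoint $b=u_{D+1}$ is the *gate*. Put $\Pi_i=\prod_{j\le i}(\ell_j+1)$.

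Let $\varphi$ be harmonic except at $z$ and $b$, with $\varphi(z)=0$ and $\varphi(u_1)=1$. On segment $i$ it increases by $S_i=\sum_{j\le i}\varphi(u_j)$ per edge. Its value at a path node thus depends only on the preceding part of the fan. By harmonicity, it grows by a factor of at most 3 per edge.

**Lemma 3.** *For a walk from $u_1$ in a fan,*
$$\mathbb P(T_b<T_z)=\frac1{\varphi(b)}\le\frac1{\Pi_D},\qquad\mathbb ET_z\le2\sum_{i=1}^D\frac{\ell_i+1}{\Pi_{i-1}} .$$

*Proof.* The first claim follows from optional stopping and $\varphi(u_{i+1})\ge(\ell_i+1)\varphi(u_i)$.

For the second, let $f$ be the unit-current potential from $u_1$ to $z$, so that $f(u_1)\le1$. On segment $i$ it decreases by $\sum_{i<j\le D}f(u_j)$ per edge. Hence $f(u_i)\ge(\ell_i+1)f(u_{i+1})$ for $i<D$, and $f\le1/\Pi_{i-1}$ on segment $i$. Now apply (1). ∎

**Lemma 4.** *There are absolute constants $C$ and $0<\gamma<1$ such that the following holds for large $L$. Given a fan of diameter at most $6\sqrt L$, one can attach a graph $Q$, sharing only the gate $b$ with the fan, so that:*

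1. *The resulting graph is simple and has diameter exactly $L$, and the nodes of $Q$ have degree at most 3 in it.*
2. *For every $f$ there is a constant $\bar f$ with $\sum_{v\in Q}(f(v)-\bar f)^2\le C\mathcal E_Q(f)$.*
3. *A walk from $b$ stays in $Q$ for at least $\gamma L$ steps with probability at least $\gamma$.*

*Proof.* For all large even $n$, there are simple cubic graphs on $n$ nodes whose spectral gap is at least a positive absolute constant (Bollobás 1988, together with Cheeger's inequality). Their diameter is $O(\log n)$, and every node has another node at distance at least $\log_2n-3$. Take $n=2^{\lfloor c_1L\rfloor}$, with $c_1>0$ small enough that the diameter is at most $L/4$. Subdivide one edge and identify the new node with $b$. The whole graph now has diameter at most $L$.

Continue subdividing, one new node at a time, until every original edge has become a path of $\Lambda=\lceil4/c_1\rceil$ edges. The diameter ends above $L$, and each subdivision increases it by at most 1. Stop when it equals $L$. This gives property 1.

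The squared difference of $f$ between two nodes of a subdivided edge is at most $\Lambda$ times the energy of that edge. The spectral gap therefore gives property 2 for the sum over original nodes, with $\bar f$ their mean. Comparing each new node with an end of its edge extends the bound to all of $Q$.

By property 2, effective resistances within $Q$ are at most $2C$. Some node of $Q$ is at distance at least $c_1L/2$ from $b$. The walk reaches it before taking the single fan edge at $b$ with probability at least $1/(1+2C)$. This gives property 3. ∎

**Lemma 5.** *If $Y\in[-L,L]$ has variance at least $\sigma^2$, then the average $\bar Y$ of $N$ independent copies satisfies*
$$\mathbb E|\bar Y-\mathbb EY|\ge\frac{\sigma^2}{\sqrt{3N\sigma^2+4L^2}} .$$

*Proof.* The bound increases with $\sigma$, so assume the variance equals $\sigma^2$. The centred sum $S$ has $\mathbb ES^2=N\sigma^2$ and $\mathbb ES^4\le3N^2\sigma^4+4NL^2\sigma^2$. Hölder's inequality gives $\mathbb E|S|\ge(\mathbb ES^2)^{3/2}/(\mathbb ES^4)^{1/2}$. Divide by $N$. ∎

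**Construction** Fix $r\in[1,\infty]$. For real $m\ge1$, let $k_i=\min(m^{2^{i-1}},r)$ and $\Psi=k_1\cdots k_d$. By continuity, choose $m$ so that $m\Psi=L$. If $j$ is the number of indices $i\le d$ with $m^{2^{i-1}}\le r$, then $L=m^{2^j}r^{d-j}$. Thus
$$\Psi=L^{1-2^{-j}}\,r^{(d-j)/2^j}. \tag{7}$$
For $r=\infty$ this reads $\Psi=L^{1-2^{-d}}$. We also have $k_i\le mk_1\cdots k_{i-1}$, and hence $k_i^2\le m\Psi=L$.

Take the fan with $\ell_i+1=\lceil2k_i\rceil\le3k_i$ and $s=u_1$. Put $K=144/\gamma^2$. Let $b$ be the first path node after $s$ with $\varphi(b)\ge\Psi/K$. Such a node exists because $\Pi_d\ge\Psi$. Delete the path beyond $b$, and delete the edge $zb$ if it is present. Call the resulting fan $\mathcal H_0$, and obtain $\mathcal H_1$ from it by Lemma 4.

Write $m'=\min(m,\sqrt L)$. Since $(\ell_i+1)/\Pi_{i-1}\le3m'/2^{i-1}$, Lemma 3 gives
$$\mathbb ET_z\le12m'\quad\text{in }\mathcal H_0 . \tag{8}$$
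The same bound holds for $\mathbb E\min(T_z,T_b)$ in $\mathcal H_1$.

Let $p=\mathbb P(T_b<T_z)$, which is the same in both graphs. The first path node after $s$ has $\varphi=2$, and $\varphi$ grows by a factor of at most 3 per edge. Therefore
$$\min\Big(\frac12,\frac K{3\Psi}\Big)\le p\le\min\Big(\frac12,\frac K\Psi\Big).$$
For $L\ge K^2$ this gives $pL\ge Km'/3$. By Lemma 4 and (8), the truncated hitting times $h^{(0)},h^{(1)}$ in the two graphs satisfy
$$4h^{(0)}\le48m'\le\gamma^2pL\le h^{(1)}\le12m'+pL\le2pL. \tag{9}$$

**Arbitrary Estimators** Couple the walks in the two graphs until they visit $b$. The two samples of $N$ stopped walks then agree with probability at least $1-Np$. By (9), no output has relative error at most $1/2$ in both graphs. Success with probability $2/3$ on both therefore requires $Np\ge1/3$, so $N\ge\Psi/(3K)$.

**Averaging** In $\mathcal H_1$ we have $\mathbb P(X_z\ge\gamma L)\ge\gamma p$. By (8), Markov's inequality and $p\le1/2$, we also have $\mathbb P(X_z\le48\sqrt L)\ge1/4$. For large $L$, it follows that $\operatorname{Var}(X_z)\ge\gamma^3pL^2/16$. Lemma 5 and (9) give
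$$\mathbb E|\hat h_z-h^{(1)}|\ge\frac{c_2\,h^{(1)}}{\sqrt{pN+1}}$$
for an absolute constant $c_2>0$. If $\varepsilon\le c_2/2$, then $\varepsilon$-sufficiency forces
$$N\ge\frac{3c_2^2}{4p\varepsilon^2}\ge\frac{3c_2^2}{4K}\cdot\frac{\Psi}{\varepsilon^2}.$$
Taking $r=\infty$ completes the proof of Theorem 1.

**Spectral Gap** Let $r$ be finite. The fan has at most $4dr$ nodes, each within distance $6r$ of $b$. Hence
$$\sum_{v\in\mathcal H_0}(f(v)-f(b))^2\le24dr^2\,\mathcal E(f).$$
Property 2 of Lemma 4 bounds both $(f(b)-\bar f)^2$ and the corresponding sum over $Q$. All degrees are at most $3d$. Both graphs therefore have spectral gap at least $c_3/(dr)^2$, for an absolute constant $c_3>0$.

Set $\lambda_d=c_3/d^2$ and $r=\sqrt{\lambda_d/\lambda}\ge1$. Both gaps are then at least $\lambda$, and (7) gives $\Psi=\Omega_d(\Phi(L,d,\lambda))$. This completes the proof of Theorem 2. ∎

### A.3 Proof of Theorem 3 (Upper Bound)

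If $h\ge\sqrt L/(16d)$, both second moments are at most $Lh\le16d\sqrt L\,h^2\le\nu h^2$. So assume $h<\sqrt L/(16d)$.

**Choosing the Earlier Target** By (5), $\mathbb Eq^{\min(T_y,T_z)}\ge1-h/L\ge1/2$. After exchanging $y$ and $z$ if necessary, the function
$$\psi(v)=\mathbb E_v\big[q^{T_z};\ T_z<T_y\big]$$
therefore satisfies $\psi(s)\ge1/4$. It has $\psi(z)=1$, and $\Delta\psi(v)+\deg(v)\psi(v)/L=0$ for $v\notin\{y,z\}$.

The strong Markov property, the symmetry of $G_y$, and $G_y(z,z)\ge q/d$ give
$$G_y(s,v)\ge\psi(s)G_y(z,v)=\psi(s)\psi(v)G_y(z,z)\ge\frac{\psi(v)}{8d}.$$
Multiply by $\deg(v)$, sum over $v$, and apply (5) to the target $y$. This yields
$$M:=\sum_v\deg(v)\psi(v)\le8dh<\sqrt L/2. \tag{10}$$

**A Stronger Bound per Contact** Use the notation of Section A.1 for the target $z$, and put $Z=512dh$. We claim that
$$J_i\ge J_{i-1}/Z\qquad\text{for }1\le i<D. \tag{11}$$
This is immediate in case (a) of Lemma 2, so assume (b) and write $a=a_i$.

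At least one of the sets $U\cap\{g>3a/4\}$ and $U\cap\{g<3a/4\}$ does not contain $y$. Call it $S$. It contains exactly one of the contacts $e_i$ and $e_{i+1}$. Form a network from three parts: the set $S$, its boundary $\partial S$ in $U$, and the links joining $z$ to the contacts in $S$. On $\partial S$ we have $g=3a/4$. Since $U$ is connected, this network contains a path from $z$ to $\partial S$.

Let $\chi$ be the potential on this network with $\chi(z)=1$, with $\chi=0$ on $\partial S$, and with leak $\deg(v)\chi(v)/L$ at each node $v\in S$. Let $\chi_0$ have the same boundary values and no leak. Since $y\notin S$, the function $\psi$ satisfies the same equations as $\chi$ on $S$. The maximum principle gives $0\le\chi\le\min(\psi,\chi_0)$.

Let $I$ be the current that $\chi$ drives out of $z$. The part of it that leaks is at most $M/L$. The part that enters $\partial S$ is at most the corresponding current for $\chi_0$, which is the effective conductance from $z$ to $\partial S$.

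To bound this conductance, use the test function $\min\{1,(4/a)|g-3a/4|\}$ on $S$. It equals 1 at every contact in $S$, so it extends by 1 to $z$. By (6), its energy is at most $4J_i/a$. Thus
$$I\le M/L+4J_i/a.$$

On the other hand, $\chi$ falls from 1 to 0 along a path, with slope at most $I$. By (3) and (4),
$$\tfrac12\le I\int_{\text{path}}\chi\le I\int_\Gamma\psi\le IM .$$
By (10), $M/L\le1/(4M)$. Combining these inequalities gives $J_i\ge a/(16M)\ge J_{i-1}/(64M)$, which proves (11).

**The Last Contact** By (11), $J_{D-1}\ge Z^{-(d-1)}$. Apply Lemma 2 with $i=D$. In cases (a) and (b) we get $h/L=J_D\ge Z^{-(2d-1)}$. Both second moments are then at most $Lh\le Z^{2d-1}h^2$.

In case (c), $\operatorname{vol}(U)\le8hZ^{d-1}$. Since the pair is non-separating, $y\in U$. All the current that $\psi$ drives from $z$ into the other components must therefore leak, so $\psi$ has slope at most $M/L$ there. If $\psi$ fell to $1/2$ there, (3) and (4) would give $3/8\le M^2/L$, contradicting (10). Hence the nodes outside $U$ have volume at most $2M$, and
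$$\operatorname{vol}(V)\le24dhZ^{d-1}.$$
The network $\Gamma$ has $\operatorname{vol}(V)$ links, so (1) bounds every expected hitting time by $\operatorname{vol}(V)^2$. By (2), both second moments are at most $2h\operatorname{vol}(V)^2\le3dZ^{2d-1}h^2$.

In every case, for $X\in\{X_y,X_z\}$,
$$\frac{\mathbb EX^2}{h^2}\le\min\Big\{\frac Lh,\ 3d(512dh)^{2d-1}\Big\}\le(3d)^{1/(2d)}(512dL)^{1-1/(2d)}\le\nu .$$

**Consequences** Each estimate has expected error at most $h\sqrt{\nu/N}$, which gives $(*)$. By Chebyshev's inequality, both errors are at most $\varepsilon h/3$ except with probability $18\nu/(N\varepsilon^2)$. On that event,
$$|\hat\delta-\delta|\le\frac{2\varepsilon/3}{1-\varepsilon/3}\le\varepsilon .\qquad∎$$

### A.4 Proof of Theorem 3 (Lower Bound)

Fix $d\ge3$, and put $m=\lfloor L^{1/(2d)}\rfloor$ and $\theta=1/(40d)$. Asymptotic notation refers to $L\to\infty$ with $d$ fixed.

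**Construction** Take a path through $s=u_1,\dots,u_d$, with $m$ edges between consecutive $u_i$, and join every $u_i$ to $z$. Join $u_d$ by one edge to the first node $v_1$ of a fan with apex $y$ and gate $b$. This fan has lengths $\ell_i=m^i-1$ for $i<d$ and $\ell_d=\lceil\theta m^d\rceil$. Call the graph $\mathcal H_0$. It has maximum degree $d$, and the pair $y,z$ is non-separating.

**Hitting Times in $\mathcal H_0$** The unit current from $s$ to $z$ does not pass beyond $u_d$. As in Lemma 3, its potential at $u_i$ is at most $(m+1)^{-(i-1)}$. In (1), the first segment contributes at most $m+1$. The $\theta m^d+O(m^{d-1})$ edges beyond $u_d$ contribute at most $2\theta m+O(1)$, and the remaining edges contribute $O(1)$. Hence $h_z\le2m$.

The potential of the unit current from $s$ to $y$ is at most 4, because $s,z,u_d,v_1,y$ is a path. The edges before $v_1$ thus contribute at most $8dm$ to (1). By Lemma 3, the fan contributes at most $2dm$. Hence $\mathbb ET_y\le10dm$.

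For a lower bound on $h_y$, let $\tau=T_{v_1}\le T_y$. The unit-current potential from $s$ to $v_1$ is at least 1 at all nodes on the source's side of $v_1$. So $\mathbb E\tau\ge2(d-1)m+2d\ge4m+6$. The expected hitting time of $v_1$ from any of these nodes is $O(m^2)$, which gives
$$\mathbb E(\tau-L)_+\le\mathbb P(\tau>L)\cdot O(m^2)=O(m^3/L)=o(1).$$
Hence $h_y\ge4m$, and $\delta\ge1/2$ in $\mathcal H_0$.

**Reaching the Gate** Let $\varphi$ be harmonic except at $z$ and $b$, with $\varphi(z)=0$ and $\varphi(s)=1$. The sums $S_i=\sum_{j\le i}\varphi(u_j)$ satisfy $(m+1)S_i\le S_{i+1}\le(m+2)S_i$, so $S_d=(1+o(1))m^{d-1}$. Moreover, $\varphi(b)=\varphi(u_d)+S_dR(u_d,b)$, where $\varphi(u_d)\le S_d$ and $R(u_d,b)=\ell_d+O(1)$. Therefore
$$p_z:=\mathbb P(T_b<T_z)=\frac{1+o(1)}{\theta m^{2d-1}} .$$
By Lemma 3, and since $d(d+1)/2\ge2d$,
$$p_y:=\mathbb P(T_b<T_y)\le\frac1{\theta m^{2d}} .$$

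**Balancing the Targets** Attach a complete binary tree of depth $L$ rooted at $b$. The resistance from its root to its leaves is below 1. A walk at $b$ thus reaches the leaves before leaving the tree with probability at least $1/2$. In this graph,
$$h_z\ge p_zL/2\ge(20-o(1))dm,\qquad h_y\le10dm+p_yL\le11dm .$$

Now grow the tree from $\mathcal H_0$ one leaf at a time. A new leaf only inserts two-step detours into the walk, and it leaves the unit-current potentials unchanged. These potentials are at most 4, so by (1) each of $\mathbb ET_y$ and $\mathbb ET_z$ increases by at most 8. Truncation cannot enlarge the increase, so each of $h_y$ and $h_z$ increases by an amount in $[0,8]$.

The difference $h_y-h_z$ starts positive and ends negative. Some intermediate graph $\mathcal H_1$ therefore has $|h_y-h_z|\le8$. In this graph, $4m\le h\le11dm+8$ and $\delta\le2/m\le4L^{-1/(2d)}$.

**Sample Bounds** Couple the walks in $\mathcal H_0$ and $\mathcal H_1$ until they visit $b$. The stopped walks differ with probability at most $p=p_y+p_z=\Theta(m/L)$. Identifying the graph therefore requires
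$$N\ge1/(3p)=\Omega(L^{1-1/(2d)}).$$

Finally, let $Y_0$ and $Y_1$ be the coupled values of $X_y-X_z$ in the two graphs. Their difference has mean at least $2m-8\ge m$, and it is nonzero with probability at most $p$. The Cauchy–Schwarz inequality gives $\operatorname{Var}(Y_0-Y_1)\ge m^2(1/p-1)$. One of $Y_0,Y_1$ thus has variance $\Omega(mL)$.

On that graph, Lemma 5 shows that the left side of $(*)$ is $\Omega\big(m/\sqrt{Nm/L+1}\big)$, while $h=O(m)$. For $\varepsilon$ below a constant depending only on $d$, the guarantee $(*)$ therefore requires
$$N=\Omega\big(L/(m\varepsilon^2)\big)=\Omega\big(L^{1-1/(2d)}/\varepsilon^2\big).\qquad∎$$
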